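# Functional Acceleration from the Widths of the Value Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when momentum reduces the number of policy evaluations needed to solve a finite discounted Markov decision process (MDP). We answer in terms of the Kolmogorov widths of the value polytope: $w_K$ is the sup-norm error of its best $K$-dimensional approximation. We give a Policy Mirror Descent (PMD) method that fits its momentum to all past critics by a convex program. With sufficiently accurate critics, it finds a policy whose normalized return is within $\epsilon$ of optimal after $\tilde O(K+1+w_K^2/\epsilon^2)$ evaluations, for every $K$ at once. The horizon $H$ and the size of the MDP enter only through logarithms.

When $w_K\le R(K+1)^{-p}$ and the discount is unrestricted, we show that the optimal number of evaluations for deterministic methods with an exact critic is $\tilde\Theta\big((R/\epsilon)^{\min\{1,\,2/(1+2p)\}}\big)$. The $O(R/\epsilon)$ guarantee of Policy Iteration (PI) can therefore be improved polynomially exactly when $p>1/2$, and our method attains the improvement. Finally, we construct MDPs with $w_2\le1$ on which our method needs $O(\log^5H)$ evaluations. On them, PI and entropic PMD with any state-independent step sizes, both started from the uniform policy, need $\Omega(H^{1/6})$.

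## 1 Introduction

PMD alternates between evaluating a policy and taking a regularized improvement step in every state (Lan, 2023; Xiao, 2022). It includes the natural policy gradient (Kakade, 2001), and PI is its large-step limit. With suitable step sizes it needs $O(H\log(1/\epsilon))$ evaluations, where $H=1/(1-\gamma)$. In the worst case no choice of step sizes does better (Johnson et al., 2023).

**Motivation.** Chelu & Precup (2024) proposed *functional acceleration*, which applies momentum to the policy itself and not to its parameters. Their guarantees concern updates that look ahead with a model. They studied their model-free update numerically, on random MDPs and on the value polytope, and found it most helpful on ill-conditioned problems. Three questions remain. Which property of an MDP permits acceleration? How much does it permit? Which momentum attains that amount?

**In this work,** we measure conditioning by the shape of the value polytope. A long horizon can stretch the polytope in some directions while leaving it thin in the others. We show that a suitable momentum pays for the *number* of long directions, and only logarithmically for their length. Conjugate gradients treat outlying eigenvalues in the same way. Here the Bellman equation is nonlinear, and the method can only evaluate policies.

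**Contributions**

- We introduce PMD(+mem), which needs $\tilde O(K+1+w_K^2/\epsilon^2)$ evaluations. It uses no model, features or knowledge of the widths. It tolerates sup-norm critic errors of order $\epsilon/\sqrt{K+1}$, up to a logarithm (Thm. 4.2).
- For polynomially decaying widths and unrestricted discount, we determine the optimal number of evaluations up to logarithms. The lower bound covers deterministic methods with an exact critic, and randomized methods with any positive critic error (Thm. 5.1).
- We prove that step sizes cannot replace this momentum. PI and entropic PMD with state-independent step sizes, started from the uniform policy, can need polynomially many evaluations in $H$ where PMD(+mem) needs polylogarithmically many (Thm. 5.2).

**Outline.** Sec. 2 reviews earlier work and Sec. 3 fixes the setting. Sec. 4 derives the method. Sec. 5 studies its optimality and scope, and Sec. 6 concludes. Proofs are in Appendix B.

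## 2 Related Work

**Rates for PMD.** Dimension-free linear rates scale with $H$ (Johnson et al., 2023; Nanda & Chen, 2026). Lookahead of depth $h$ gives the rate $\gamma^h$, at the cost of planning (Protopapas & Barakat, 2024). Average-reward analyses replace the horizon by a distribution mismatch coefficient (Arda & Eryilmaz, 2026), or by a mixing time common to all policies (Even-Dar et al., 2009). Uniform mixing makes $w_1$ small, so the latter guarantee corresponds to $K=1$ in ours. We know of no earlier bound for policy optimization that adapts to the higher widths of the value polytope (Dadashi et al., 2019).

**Methods with memory.** Recombining past iterates is the idea behind Anderson acceleration, which Geist & Scherrer (2018) applied to value iteration. Our subproblem is a smoothed approximate linear program (de Farias & Van Roy, 2003). It is essentially the dual of REPS (Peters et al., 2010; see also Bas-Serrano et al., 2021), with past value functions as features. Re-solving over all past constraints, and measuring progress in relative entropy, come from totally corrective boosting (Warmuth et al., 2006).

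**Widths.** The effect of outlying eigenvalues on conjugate gradients is classical (Axelsson & Lindskog, 1986). DeVore et al. (2013) compare greedy bases with Kolmogorov widths, and Hazan et al. (2016) study online learning with losses of low approximate rank. We use the log-determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011). Outside Hilbert spaces such arguments typically lose a factor $\sqrt K$. Avoiding this loss is the main technical step here, and it is what makes the rate optimal.

**Limitations & Future Work.** We count evaluations and assume that the subproblem, a sum over all state-action pairs, is solved exactly. Our lower bound matches the upper bound on classes with polynomial decay $p\ge1/2$. We do not know whether the term $w_K^2/\epsilon^2$ is necessary for a single fixed $K$. The lower bounds do not cover randomized methods with an exact critic. Thm. 5.2 does not cover the one-step momentum of Chelu & Precup (2024). We report no experiments.

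## 3 Background & Preliminaries

**RL.** We consider an MDP $(\mathcal S,\mathcal A,r,P,\gamma,\rho)$ with rewards in $[0,1]$, discount $\gamma\in(0,1)$ and $N=|\mathcal S||\mathcal A|<\infty$. A policy $\pi$ has values $V_\pi$ and $Q_\pi$, normalized discounted state-action occupancy $\mu_\pi$, and normalized return
$$J(\pi)=(1-\gamma)\langle\rho,V_\pi\rangle=\langle\mu_\pi,r\rangle\in[0,1].$$
A star marks an optimal policy, and a subscript $t$ marks $\pi_t$. We call $\pi$ *$\epsilon$-optimal* if $J(\pi)\ge J_*-\epsilon$.

**Critics.** A *$\delta$-accurate critic* takes a policy $\pi$ and returns $\widehat Q$ with $\|\widehat Q-Q_\pi\|_\infty\le\delta$. Each call is one *evaluation*. A method may know everything about the MDP except $P$.

**PMD.** Entropic PMD sets $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(\eta_tQ_t(s,a))$, with step sizes $\eta_t>0$. PI takes $\pi_{t+1}$ greedy for $Q_t$.

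**Widths.** The value polytope is $\mathcal V=\{V_\pi\}\subset\mathbb R^{\mathcal S}$. Its $K$-th Kolmogorov width is
$$w_K=\inf_{\substack{\mathcal L\text{ affine}\\ \dim\mathcal L\le K}}\ \sup_\pi\ \operatorname{dist}_\infty(V_\pi,\mathcal L).$$
Thus $H/2\ge w_0\ge w_1\ge\dots\ge w_{|\mathcal S|}=0$, and $\mathcal V$ has diameter at most $2w_0$.

**Shaped rewards.** Define
$$g_\pi(s,a)=J(\pi)+Q_\pi(s,a)-V_\pi(s).$$
Then $g_\pi=r+\mathcal GV_\pi$, where
$$(\mathcal Gv)(s,a)=(1-\gamma)\langle\rho,v\rangle+\gamma\langle P(\cdot|s,a),v\rangle-v(s).$$
The map $\mathcal G$ is linear, and $\|\mathcal Gv\|_\infty\le2\|v\|_\infty$. We use two identities:
$$\langle\mu_*,g_\pi\rangle=J_*,\tag{1}$$
$$\langle\mu,g_\pi\rangle=J(\pi)\quad\text{for every distribution }\mu(s,a)=\nu(s)\pi(a|s).\tag{2}$$
The first is the performance difference lemma (Kakade & Langford, 2002). The second holds because advantages average to zero in each state.

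## 4 Functional Acceleration with Memory

**Extrapolation from the entire past.** By (1), each evaluation reveals a linear equation satisfied by the optimal occupancy. Take coefficients of either sign with $\sum_{i<t}\alpha_i=1$, and write $g_\alpha=\sum_{i<t}\alpha_ig_i$. Then $J_*\le\max_{s,a}g_\alpha(s,a)$.

An idealized method minimizes this upper bound over $\alpha$, obtaining a value $\lambda_t$. The dual linear program supplies a distribution $\mu_t$ with $\langle\mu_t,g_i\rangle=\lambda_t$ for all $i<t$. The method next evaluates a policy $\pi_t$ whose action probabilities are the conditionals of $\mu_t$.

**Proposition 4.1 (Finite termination).** *Suppose the critic is exact and the affine hull of $\mathcal V$ has dimension $d$. Then one of $\pi_1,\dots,\pi_{d+1}$ has return $J_*$.*

(Proof in Appendix B.1.)

The bound is at most $|\mathcal S|+1$ for every discount. In contrast, PI can need exponentially many iterations (Fearnley, 2010; Hollanders et al., 2012).

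**Limitations.** This argument needs exact affine dependence, so it says nothing about a polytope that is thin but not flat. Large coefficients also amplify critic errors. We address the first problem by smoothing the maximum, and the second by penalizing the coefficients.

**Regularized extrapolation.** From a critic $\widehat Q_i$ we form
$$\widehat V_i(s)=\langle\pi_i(\cdot|s),\widehat Q_i(s,\cdot)\rangle,\qquad \widehat J_i=(1-\gamma)\langle\rho,\widehat V_i\rangle,\qquad \widehat g_i=\widehat J_i+\widehat Q_i-\widehat V_i .$$

> **Algorithm 1: PMD(+mem)**
>
> Input: a target $\epsilon\in(0,1]$ and a bound $\delta>0$ on the critic error.
>
> Evaluate the uniform policy $\pi_0$. Set $D=1+\ln N$ and $\theta=\epsilon+\max_{s,a}\big(\widehat Q_0(s,a)-\widehat V_0(s)\big)$.
>
> For $t=1,2,\dots$
>
> 1. Set $\beta=D/\theta$. Over $\alpha\in\mathbb R^{t}$ with $\sum_{i<t}\alpha_i=1$, minimize
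> $$F(\alpha)=\frac1\beta\ln\Big(\frac1N\sum_{s,a}e^{\beta\,\widehat g_\alpha(s,a)}\Big)+4\delta\|\alpha\|_1 .$$
> Let $\alpha^t$ be a minimizer and $U_t$ the minimum.
> 2. Evaluate $\pi_t(a|s)\propto\exp\big(\beta\sum_{i<t}\alpha^t_i\,\widehat Q_i(s,a)\big)$.
> 3. If $U_t-\widehat J_t\le\theta$, return $\pi_t$ when $\theta\le\epsilon/3$, and otherwise halve $\theta$.

A *phase* is a maximal run of iterations with the same $\theta$. Within a phase, the logits change by $\beta\sum_i(\alpha^{t+1}_i-\alpha^t_i)\widehat Q_i$, and these coefficients sum to zero. The update is therefore an entropic PMD step along a linear combination of the momentum terms $\widehat Q_i-\widehat Q_{i-1}$.

**Theorem 4.2 (Functional acceleration with PMD(+mem)).** *Let $K\ge0$ be any integer, and put $\Lambda=\ln\big(e(K+1)(1+w_0/\epsilon)\big)$. Suppose the critic is $\delta$-accurate, with*
$$\delta\le\frac{10^{-4}\,\epsilon}{\sqrt{(K+1)\Lambda}} .$$
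*Then PMD(+mem) returns an $\epsilon$-optimal policy after at most*
$$C\,(1+\ln N)\Big((K+1)\Lambda^4+\frac{w_K^2}{\epsilon^2}\Big)$$
*evaluations, where $C$ is an absolute constant.*

(Proof in Appendix B.2.)

The algorithm does not use $K$. With an exact critic, a sufficiently small $\delta$ gives the bound for every $K$ at once.

The proof follows the distribution $\mu_t\propto e^{\beta\widehat g_{\alpha^t}}$. When the test in step 3 fails, the new critic gives an equation that $\mu_t$ violates by about $\theta$, so $\mu_t$ must move. Its total movement in a phase is $O(\ln N)$ in relative entropy. If it moves little over a window of $\tilde O(K)$ iterations, all its positions lie below a single measure of bounded mass. In the $L^2$ space of that measure, most new critics are within $O(w_K+\theta)$ of a combination of earlier ones. Correcting the violation then costs relative entropy of order $\theta^2/(w_K+\theta)^2$, with no loss in $K$.

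### 4.1 Parametric Policies and Inexact Critics

The actor fits only $t$ scalars, whatever the form of the critics. If the critics lie in a linear class, the policies are log-linear in the same class. The penalty $4\delta\|\alpha\|_1$ limits extrapolation according to the critic's accuracy.

The proof uses only the value functions of the policies that are evaluated. Apart from $w_0$, one may therefore use the widths of this smaller set. Alternating the method with PI keeps the $O(H\log(1/\epsilon))$ guarantee of PI for exact critics, at twice the cost.

## 5 Analytical Studies

We now ask whether Thm. 4.2 can be improved (Sec. 5.1), whether PMD already satisfies it (Sec. 5.2), and where it applies (Sec. 5.3).

### 5.1 How Much Acceleration is Possible?

**Setting.** For $R>0$ and $p\ge0$, let $\mathcal M(R,p)$ contain all finite MDPs, with any discount, that satisfy $w_K\le R(K+1)^{-p}$ for every $K\ge0$. Put $\chi=\max\{1,\,p+\tfrac12\}$.

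**Theorem 5.1 (Optimal rate).** *There is a constant $c_p>0$, depending only on $p$, for which the following hold with*
$$\epsilon_T=c_p\min\big\{1,\ R\,T^{-\chi}\ln^{-5/2}(2T)\big\},\qquad T\ge1.$$

1. *Let the critic be exact and $\epsilon\le\min\{1,R\}$. On $\mathcal M(R,p)$, an $\epsilon$-optimal policy is found with $O\big((R/\epsilon)^{1/\chi}\ln(eN)\ln^4(eR/\epsilon)\big)$ evaluations. PI does this for $p\le1/2$, and PMD(+mem) for $p\ge1/2$.*
2. *For every deterministic method making $T$ calls to an exact critic, some MDP in $\mathcal M(R,p)$ with $O(T)$ states and actions makes its output at least $\epsilon_T$-suboptimal.*
3. *For every randomized method making $T$ calls and every $\delta>0$, some MDP in $\mathcal M(R,p)$ and some $\delta$-accurate critic make its output at least $\epsilon_T$-suboptimal with probability at least $1/2$. This MDP has $O(T)$ states and $O(T+T^2/\delta)$ actions.*

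(Proof in Appendix B.3.)

**Implications.** In these models, the exponent $p=1/2$ is a threshold. Up to it, the $1/T$ rate of PI is optimal apart from logarithms. Beyond it, the optimal rate is $T^{-(p+1/2)}$, and PMD(+mem) attains it without knowing $p$ or $R$. The hard instances have horizon $\Theta(T)$, so this is a statement about guarantees that hold uniformly in $\gamma$.

### 5.2 Can Step Sizes Replace Memory?

**Setting.** We run PI, or entropic PMD, with an exact critic from the uniform policy. The step sizes are arbitrary positive numbers. They may be chosen adaptively, but are common to all states.

**Theorem 5.2 (Separation).** *For all sufficiently large $H$ there is an MDP with horizon $H$, $N\le H$, $w_2\le1$ and $J_*=1$ on which:*

1. *PI, and entropic PMD with any such step sizes, have $J(\pi_t)\le1/2$ for all $t\le H^{1/6}$;*
2. *PMD(+mem) returns a policy with $J\ge3/4$ after $O(\ln^5H)$ evaluations.*

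(Proof in Appendix B.4.)

**Implications.** Two long directions suffice to slow PI and PMD polynomially in the horizon. In the construction, a part of the MDP that the optimal policy never visits keeps improving. The learner keeps lagging behind those improvements, and the lag hides the best action.

### 5.3 Which MDPs Have Small Widths?

Let $\Psi_\pi=(I-\gamma P_\pi)^{-1}$ be the successor representation, so that $V_\pi=\Psi_\pi r_\pi$. Suppose every $\Psi_\pi$ is within $\sigma$, in the sup operator norm, of a matrix whose columns lie in one fixed $K$-dimensional space. Then $w_K\le\sigma$. So the relevant measure of conditioning is what remains of $\Psi_\pi$ after its common slow directions are removed. The next result gives a concrete case.

**Proposition 5.3 (Blocks and gateways).** *Partition $\mathcal S$ into $b$ blocks and $k$ further states, whose transitions are arbitrary. Suppose that any two transition rows $P(\cdot|s,a)$ and $P(\cdot|s',a')$ with $s,s'$ in the same block*

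- *have total variation distance at most $1-1/\tau$, and*
- *differ by at most $\zeta$ in $\ell_1$ outside that block.*

*Then $w_{b+k}\le\tau(1+\zeta H)/2$.*

(Proof in Appendix B.5.)

**Implications.** For $\zeta\le1/H$, PMD(+mem) needs $\tilde O(b+k+\tau^2/\epsilon^2)$ evaluations without knowing the partition. The whole chain need not mix, and advantages at the $k$ gateways can be of order $H$.

## 6 Closing

Momentum fitted to all past critics makes the number of policy evaluations depend on the widths of the value polytope. For polynomial decay of exponent at least $1/2$, its rate is optimal up to logarithms in the models of Sec. 5.1. Natural next steps are to bound the memory it needs and to solve its subproblem from samples.

---

## A Notation

| Symbol | Meaning |
|---|---|
| $H,\ N$ | horizon $1/(1-\gamma)$, number of state-action pairs |
| $w_K$ | $K$-th width of the value polytope |
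| $g_t$ | shaped reward of $\pi_t$ |
| $\epsilon,\ \delta$ | target accuracy, critic error |
| $\theta,\ \beta$ | tolerance and inverse temperature of a phase |
| $\alpha^t,\ U_t$ | momentum coefficients, value of the subproblem |

## B Proofs and Derivations

### B.1 Proof of Proposition 4.1

By (1), the linear program is bounded and $\lambda_t\ge J_*$. The points $V_0,\dots,V_{d+1}$ are affinely dependent, so some $V_t$ with $t\le d+1$ is an affine combination of its predecessors. Since $g_i=r+\mathcal GV_i$, the function $g_t$ is the same combination of $g_0,\dots,g_{t-1}$. By (2), $J_t=\langle\mu_t,g_t\rangle=\lambda_t\ge J_*$. ∎

### B.2 Proof of Theorem 4.2

We have $|\widehat J_i-J_i|\le\delta$ and $\|\widehat g_i-g_i\|_\infty\le3\delta$. Every phase has $\theta>\epsilon/6$. Let $m=2^q$ be the power of two in $[16(K+1)\Lambda,\,32(K+1)\Lambda)$. The assumption on $\delta$ gives, in every phase,
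$$\delta\le\frac{\theta}{280\sqrt m}.\tag{3}$$

Call a distribution $\mu$ and a number $\lambda$ *admissible at time $t$* if $|\langle\mu,\widehat g_i\rangle-\lambda|\le4\delta$ for all $i<t$. By (1), the pair $(\mu_*,J_*)$ is always admissible. Let $u$ be uniform on state-action pairs, so that $\mathrm{KL}(\mu\|u)\le D$ for every $\mu$. Let $\mu_t\propto\exp(\beta\widehat g_{\alpha^t})$.

**Lemma B.1 (Optimality conditions).** *The minimizer $\alpha^t$ exists. There is $\lambda_t\ge U_t$ such that $(\mu_t,\lambda_t)$ is admissible at time $t$. Moreover:*

- *(a) $\langle\mu_t,\widehat g_t\rangle=\widehat J_t$;*
- *(b) $U_t\ge J_*-\theta$;*
- *(c) $\mathrm{KL}(\mu_j\|\mu_t)\le\beta(U_t-U_j)$ for $j\ge t$ in the same phase.*

*Proof.* The Gibbs variational inequality and (1) give
$$F(\alpha)\ge\langle\mu_*,\widehat g_\alpha\rangle-D/\beta+4\delta\|\alpha\|_1\ge J_*-\theta+\delta\|\alpha\|_1 .$$
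This proves existence and (b). The conditionals of $\mu_t$ are $\pi_t$, which proves (a).

Write $\alpha=\alpha^t$. First-order optimality gives a multiplier $\lambda_t$ and subgradients $\sigma_i\in\partial|\alpha_i|$ with $\langle\mu_t,\widehat g_i\rangle+4\delta\sigma_i=\lambda_t$. Hence $(\mu_t,\lambda_t)$ is admissible, and $\langle\mu_t,\widehat g_\alpha\rangle+4\delta\|\alpha\|_1=\lambda_t$.

For every distribution $\mu$, the definition of $\mu_t$ gives
$$\mathrm{KL}(\mu\|\mu_t)=\mathrm{KL}(\mu\|u)+\beta\big(U_t-\langle\mu,\widehat g_\alpha\rangle-4\delta\|\alpha\|_1\big).$$
Taking $\mu=\mu_t$ yields $U_t=\lambda_t-\mathrm{KL}(\mu_t\|u)/\beta\le\lambda_t$.

Now take $\mu=\mu_j$. Admissibility gives $\langle\mu_j,\widehat g_\alpha\rangle+4\delta\|\alpha\|_1\ge\lambda_j$. Combined with $U_j=\lambda_j-\mathrm{KL}(\mu_j\|u)/\beta$, this proves (c). ∎

A *window* is a set of iterations $t_0,\dots,t_0+m-1$ at each of which the test in step 3 fails. These iterations and iteration $t_0+m$ lie in one phase. Put
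$$\Delta_t=\beta(U_t-U_{t+1}),\qquad \Delta=\sum_{t=t_0}^{t_0+m-1}\Delta_t .$$
Let $\bar\mu=\max_{t_0\le t\le t_0+m}\mu_t$, taken pointwise, and let $Z$ be its total mass.

**Lemma B.2 (Envelope).** $\sqrt Z\le1+(q+1)\sqrt\Delta$.

*Proof.* We use Rademacher–Menshov chaining. Squared Hellinger distance is at most relative entropy. So Lemma B.1(c) gives, for $i\le j$,
$$\big\|\sqrt{\mu_j}-\sqrt{\mu_i}\big\|_2^2\le\beta(U_i-U_j).\tag{4}$$
For $0\le l\le q$, split $[t_0,t_0+m]$ into consecutive intervals $[i,j]$ of length $2^l$. Let $M_l$ be the pointwise maximum of $|\sqrt{\mu_j}-\sqrt{\mu_i}|$ over these intervals. Bounding the maximum of the squares by their sum, (4) gives $\|M_l\|_2^2\le\Delta$.

Each interval $[t_0,t]$ is a concatenation of such intervals, with at most one of each length. Hence $\sqrt{\bar\mu}\le\sqrt{\mu_{t_0}}+\sum_lM_l$. Taking Euclidean norms finishes the proof. ∎

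**Lemma B.3 (Progress in a window).** *With $W=4w_K+\theta$,*
$$\Delta\ge\min\Big\{\frac1{(q+1)^2},\ \frac{m\theta^2}{2^{13}W^2}\Big\}.$$

*Proof.* Put $h_t=\widehat g_t-\widehat g_0$.

*Step 1: the new equations are nearly triangular.* Admissibility gives $|\langle\mu_j,h_i\rangle|\le8\delta$ for $i<j$. For $t$ in the window the test fails, so
$$\langle\mu_t,h_t\rangle\le\widehat J_t-\lambda_t+4\delta\le\widehat J_t-U_t+4\delta<-\theta+4\delta .$$
Therefore
$$\langle\mu_{t+1}-\mu_t,h_t\rangle\ge\theta-12\delta,\qquad|\langle\mu_{t+1}-\mu_t,h_i\rangle|\le16\delta\quad(i<t).\tag{5}$$

*Step 2: most critics are predictable.* We work with the Hilbert norm $\|f\|^2=\langle\bar\mu,f^2\rangle/Z$, which is at most $\|f\|_\infty^2$.

The function $h_t$ is within $6\delta<\theta$ of $\mathcal G(V_t-V_0)$ in sup norm. Hence $\|h_t\|\le4w_0+\theta$. By the definition of $w_K$, all $h_t$ also lie within distance $W$ of one linear space of dimension at most $K$.

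Let $\Gamma$ be the Gram matrix of the $m$ vectors $h_t/W$ in the window. Each of its eigenvalues is at most $576\,m(1+w_0/\epsilon)^2$, because $W\ge\theta>\epsilon/6$. All but its $K$ largest eigenvalues sum to at most $m$. Our choice of $m$ gives $\ln\big(1+576\,m(1+w_0/\epsilon)^2\big)\le13\Lambda$. Thus
$$\det(I+\Gamma)\le e^{13K\Lambda}\,e^m\le e^{2m}.$$

The matrix $I+\Gamma$ is the Gram matrix of the vectors $h_t/W$ with distinct unit coordinates appended. Gram–Schmidt therefore gives $\det(I+\Gamma)=\prod_t(1+\varrho_t^2)$, where
$$\varrho_t^2=\min_c\Big\{\frac1{W^2}\Big\|h_t-\sum_{t_0\le i<t}c_ih_i\Big\|^2+\|c\|_2^2\Big\}.$$
So at least $m/2$ indices have $1+\varrho_t^2\le e^4$, and hence $\varrho_t<8$. For each of them there is $f=h_t-\sum_ic_ih_i$ with $\|f\|\le8W$ and $\|c\|_1\le8\sqrt m$.

*Step 3: a predictable critic forces movement.* For such an index, (5) and (3) give
$$\langle\mu_{t+1}-\mu_t,f\rangle\ge\theta-140\sqrt m\,\delta\ge\theta/2 .$$
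Since $\sqrt{\mu_{t+1}}+\sqrt{\mu_t}\le2\sqrt{\bar\mu}$, Cauchy–Schwarz and (4) give
$$\langle\mu_{t+1}-\mu_t,f\rangle\le\big\|\sqrt{\mu_{t+1}}-\sqrt{\mu_t}\big\|_2\cdot2\sqrt Z\,\|f\|\le16W\sqrt{Z\Delta_t}.$$
Thus $Z\Delta_t\ge\theta^2/(2^{10}W^2)$. Summing over these indices yields $Z\Delta\ge m\theta^2/(2^{11}W^2)$. If $\Delta<(q+1)^{-2}$, then $Z\le4$ by Lemma B.2, and the claim follows. ∎

**Proof of the theorem.** We first show that $U_t\le J_*+5\theta$ at the start of each phase. In the first phase,
$$U_1\le\max\widehat g_0+4\delta\le J_*+\theta+5\delta .$$
A later phase follows an iteration $t-1$ that passed the test with tolerance $2\theta$ and inverse temperature $\beta/2$. Doubling the inverse temperature raises $F$ by at most $2D/\beta=2\theta$. Hence
$$U_t\le U_{t-1}+2\theta\le J_*+\delta+4\theta .$$
Both bounds are at most $J_*+5\theta$.

By Lemma B.1(b) and (c), $\beta U_t$ is nonincreasing within a phase and falls by at most $6D$ in total. Split the failing iterations into disjoint windows and apply Lemma B.3. The phase has length at most
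$$m+6D\max\big\{m(q+1)^2,\ 2^{13}W^2/\theta^2\big\}.$$

The advantages of $\pi_0$ are at most $\|V_*-V_0\|_\infty\le2w_0$. So the initial tolerance is at most $2\epsilon+2w_0$, and there are $O(\Lambda)$ phases. We also have $m(q+1)^2=O((K+1)\Lambda^3)$. The terms $w_K^2/\theta^2$ form a geometric series with sum $O(w_K^2/\epsilon^2)$. This proves the bound on evaluations.

On return, Lemma B.1(b) gives $J_*\le U_t+\theta\le J_t+\delta+2\theta\le J_t+\epsilon$. ∎

### B.3 Proof of Theorem 5.1

**Upper bounds.** For $p\ge1/2$, take $K+1=\lceil(R/\epsilon)^{1/\chi}\rceil$. Then $w_K^2/\epsilon^2\le(R/\epsilon)^{1/\chi}$, and Thm. 4.2 applies. If this $K$ exceeds $|\mathcal S|$, use $K=|\mathcal S|$ instead.

For $p\le1/2$ we use a standard telescoping argument. Let $d_*$ be the state marginal of $\mu_*$. PI satisfies $\max_aQ_t(\cdot,a)\le V_{t+1}$, so (1) gives $J_*-J_t\le\langle d_*,V_{t+1}-V_t\rangle$. Summing, and using that $J_t$ is nondecreasing, yields $J_*-J_{T-1}\le2w_0/T\le2R/T$.

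**The hard family.** We use a combination lock, in the spirit of the chain of Johnson et al. (2023), with a decoy at each level. Put $L=T+1$ and $H=2L$, so that $\gamma^L\ge1/2$.

The states are $G_i$ and $B_i$ for $0\le i\le L$, and the start state is $G_L$. Both $G_0$ and $B_0$ are absorbing. The only nonzero reward is $v/H$, at $G_0$, for a number $v\le H$ fixed below. Each level $i\ge1$ has a secret action $a_i$ and a number $\zeta_i\in[0,1/(4L)]$.

- From $G_i$, action $a_i$ leads to $G_{i-1}$. All other actions lead to $B_{i-1}$.
- From $B_i$, every action leads to $G_{i-1}$ with probability $\zeta_i$, and otherwise to $B_{i-1}$.

For a policy $\pi$, let $q_i=\pi(a_i|G_i)$. Then $V_\pi(G_i)=v\gamma^ix_i$ and $V_\pi(B_i)=v\gamma^iy_i$, where $x_0=1$ and $y_0=0$. With $d_i=x_i-y_i$,
$$d_i=(q_i-\zeta_i)\,d_{i-1},\qquad y_i=y_{i-1}+\zeta_id_{i-1}.\tag{6}$$
An optimal policy has $x_L=1$. A policy with $x_L\le1/4$ is therefore at least $3v/(8H)$-suboptimal.

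**Its widths.** By (6), $|d_i|$ is nonincreasing and $y$ has total variation at most $1/4$. Also
$$|d_i-d_{i-1}|\le|d_{i-1}|-|d_i|+2\zeta_i,$$
so $d$ has total variation at most $3/2$.

Concatenate $x$ and $y$, and repeat the last entry until the length is the least power of two $n\ge2L+2$. The resulting vector has the form $\sum_jc_j\mathbf 1_{[j,n]}$ with $\sum_j|c_j|\le4$.

We approximate these step vectors by a standard random projection (see Alon et al., 2013). Put $\ell=1+\log_2n$, and give each dyadic interval an independent random sign. Let $f(i)$ be the sum of the signs of the $\ell$ intervals containing $i$. Write $[j,n]$ as a disjoint union of at most $\ell$ dyadic intervals, and let $f'(j)$ be the sum of their signs. Then
$$\mathbb E\,f(i)f'(j)=\mathbf 1\{i\ge j\},\qquad|f(i)f'(j)|\le\ell^2 .$$
Average $K\ge1$ independent copies. By Hoeffding's inequality and a union bound, some outcome is a matrix of rank at most $K$ within $2\ell^{5/2}/\sqrt K$ of $(\mathbf 1\{i\ge j\})_{i,j}$ in every entry.

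Multiplying coordinates by $v\gamma^i$, and noting that $w_0\le v$, we obtain
$$w_K\le\frac{12\,v\,\ell^{5/2}}{\sqrt{K+1}}\quad(K\ge0),\qquad w_K=0\quad(K\ge n).$$
Every member of the family thus lies in $\mathcal M(R,p)$ if
$$v=\min\Big\{H,\ \frac{R\,n^{1-\chi}}{12\,\ell^{5/2}}\Big\}.$$
For this choice, $3v/(8H)\ge\epsilon_T$ with a suitable $c_p$. It remains to force $x_L\le1/4$. We treat the method's output as query number $L$.

**Deterministic methods.** Use $4L$ actions. At query $t$, let $a_t$ be the least likely action at $G_t$, and set $\zeta_t$ equal to its probability.

For this query, (6) gives $d_i=0$ for all $i\ge t$. Every action at a level $i>t$ therefore has value $v\gamma^iy_t$, whatever is chosen later. So the exact answer depends only on the choices already made, and all answers are consistent with the final MDP. For query $L$ we get $x_L=y_L\le1/4$.

**Randomized methods.** Set all $\zeta_i=0$ and $\kappa=\min\{1/4,\delta/v\}$. Use $\lceil2L/\kappa\rceil$ actions, and draw the secrets independently and uniformly.

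Consider a run in which query $t$ receives the true values on levels up to $t$, and zeros above. Query $t$ is then independent of $a_t$, so its probability $q_t$ has mean $1/|\mathcal A|$. By Markov's inequality and a union bound, with probability at least $1/2$ every query $t\le L$ has $q_t\le\kappa$. On this event each answer has error at most $vq_t\le\delta$, and the output has $x_L\le q_L\le1/4$.

The actual critic gives the truncated answer when it is $\delta$-accurate, and the exact answer otherwise. The two runs agree on the event above. Averaging over the secrets gives one fixed MDP with the claimed property. ∎

### B.4 Proof of Theorem 5.2

**Construction.** Put $T=\lfloor H^{1/6}\rfloor$ and $L=\lceil T\ln^2T\rceil$. For large $H$ we have $\gamma^{L+1}\ge1/2$ and
$$M:=\Big(1-\frac1L\sum_{j=1}^L\gamma^{j+1}\Big)^{-1}=\Theta(H/L).$$
Choose an even $n$ with $60\le\gamma M/n^2\le120$, and use $n+2$ actions. Rewards not stated below are zero.

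- Two absorbing states, $\top$ and $\bot$, have rewards $1$ and $0$.
- A hub $x$ moves to a uniformly random lock state $j\in\{1,\dots,L\}$.
- A delay state $j'$, for $1\le j<L$, moves to $(j-1)'$. Here $0'=x$.
- At lock state $j$, half of the actions *continue* to $j-1$. For $j=1$ they move to $x$ with reward $1$. The other half *quit* to $(j-1)'$ with reward $\gamma^{j-1}b_j$, where $b_j=j/(2L)$.
- The start state $z$ has one action, *stay*, which is a self-loop with reward $1$. It also has $n+1$ *exits* $u\in\{0,1/n,\dots,1\}$. Exit $u$ moves to $x$ with probability $u$, to $\top$ with probability $M(1-u^2)/(2H)$, and otherwise to $\bot$.

Clearly $J_*=1$, and $N\le H$ for large $H$.

Let $q_j$ be the probability of continuing at $j$. Define $y_0=1$ and $y_j=q_jy_{j-1}+(1-q_j)b_j$. The Bellman equations give
$$V(j')=\gamma^jV(x),\qquad V(j)=\gamma^jV(x)+\gamma^{j-1}y_j,\qquad V(x)=M\xi,$$
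where $\xi=\frac1L\sum_{j=1}^L\gamma^jy_j\in[0,1]$.

Up to errors in $[0,1]$, the vector $V$ is an affine function of $V(x)$ and $V(z)$. So $w_2\le1$, and part 2 follows from Thm. 4.2.

At lock state $j$, continuing exceeds quitting in value by $\gamma^{j-1}(y_{j-1}-b_j)$. At $z$,
$$Q(z,u)=\frac{\gamma M}2\big(1+\xi^2-(u-\xi)^2\big)\in[0,M].$$

We treat PMD first. Superscripts denote iterations. Put $\beta_t=\sum_{i<t}\eta_i$, and let a bar denote the $\eta$-weighted average over iterations before $t$. Then $\pi_t\propto\exp(\beta_t\bar Q^t)$. Conditioned on exiting, the policy at $z$ is
$$\sigma_t(u)\propto\exp\big(-\beta_t\gamma M(u-\bar\xi^t)^2/2\big).$$

**Step 1: the lock opens slowly.** Each $q_j$ moves toward the currently better option. By induction on $j$, each $y^t_j$ is nondecreasing in $t$.

Let $k=\lceil\log_2L\rceil+2$. We claim that $q_j^t\le1/2$ for all $j>kt$. This holds for $t=0$. With $b_0=0$, we have
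$$y_j-b_j=q_j\Big(y_{j-1}-b_{j-1}-\frac1{2L}\Big).$$
If the claim holds at time $t$, then $y_j^t-b_j\le2^{-(j-kt)}$ for $j\ge kt$. So continuing is strictly worse at every $j>k(t+1)$, which proves the claim at time $t+1$.

Since $L>kT$ for large $H$, we obtain $y_L^t\le3/4$ for all $t\le T$.

**Step 2: the lock never stalls.** There is an absolute $c>0$ such that, whenever $t\le T$ and $\beta_t>1/400$,
$$\xi^t-\bar\xi^t\ge\frac{c}{L\ln L}.\tag{7}$$
By monotonicity, it suffices to find one $j$ with $y_j^t-\bar y_j^t\ge2c/\ln L$.

First let $\beta_t\ge8\ln(8L)$, and suppose that $y_j^t-\bar y_j^t\le1/8$ for all $j$. If $y_{j-1}^t\ge7/8$, then $\bar y^t_{j-1}\ge3/4$. The log-odds of continuing at $j$ are then at least $\beta_t/8$, so $y_j^t\ge y_{j-1}^t-1/(8L)$. Induction gives $y_L^t\ge7/8$, contradicting Step 1.

Now let $1/400<\beta_t<8\ln(8L)$. We have $y_1^i=\psi(\beta_i)$ for the increasing function
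$$\psi(\beta)=b_1+\frac{1-b_1}{1+e^{-(1-b_1)\beta}} .$$
The iterations $i<t$ with $\beta_i\le1/800$ have total step size at least $1/800$. Hence
$$y_1^t-\bar y_1^t\ge\frac{\psi(1/400)-\psi(1/800)}{800\,\beta_t}=\Omega(1/\ln L).$$
This proves (7).

**Step 3: the exits lag.** Define $\operatorname{gap}_t(u)=\max_{u'}\bar Q^t(z,u')-\bar Q^t(z,u)$, with the maximum over exits. We claim that
$$i<T\ \text{ and }\ \eta_i\ge\frac{\beta_{i+1}}{2T}\quad\Longrightarrow\quad\langle\sigma_i,\operatorname{gap}_{i+1}\rangle\ge4.\tag{8}$$

Let $B$ be the set of exits at distance less than $1/n$ from $\bar\xi^{i+1}$. It has at most two elements. Every exit outside $B$ has $\operatorname{gap}_{i+1}\ge\frac{60}2\cdot\frac34>20$. It suffices to find an exit outside $B$ whose $\sigma_i$-probability is at least half of the largest one. Indeed, this gives $\sigma_i(B^c)\ge1/5$.

If $i=0$, then $\sigma_i$ is uniform and any exit outside $B$ will do.

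If $0<\beta_i\le1/400$, take the three exits nearest $\bar\xi^i$. Each is within $2/n$ of it, so its probability is at least $e^{-240/400}>1/2$ times the largest. One of the three lies outside $B$.

If $\beta_i>1/400$, then (7) gives
$$\bar\xi^{i+1}-\bar\xi^i=\frac{\eta_i}{\beta_{i+1}}(\xi^i-\bar\xi^i)\ge\frac{c}{2TL\ln L}\ge\frac2n .$$
The last inequality holds for large $H$, since $n=\Theta(\sqrt{H/L})$. So the mode of $\sigma_i$ lies outside $B$. This proves (8).

**Step 4: staying is never learned.** We use the fact that exponential weights never recovers the regret caused by its own movement (cf. Gofer & Mansour, 2016).

Let $o_t$ be the odds of staying, and put $E_t=\langle\sigma_t,Q_t(z,\cdot)\rangle$. The Bellman equation at $z$ gives
$$V_t(z)\le E_t+o_t,\qquad Q_t(z,\text{stay})\le E_t+1+o_t.\tag{9}$$
We also have $\ln\langle\sigma_t,e^{\eta_t(Q_t(z,\cdot)-E_t)}\rangle=\mathrm{KL}(\sigma_t\|\sigma_{t+1})$. The PMD update therefore satisfies
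$$\ln o_{t+1}\le\ln o_t+\eta_t(1+o_t)-\mathrm{KL}(\sigma_t\|\sigma_{t+1}).$$

We show by induction that $o_t\le1$ for $t\le T$. Initially $o_0=1/(n+1)$. Fix $t\ge1$. The steps $i<t$ with $\beta_{i+1}>\beta_t/2$ sum to at least $\beta_t/2$, so one of them has $\eta_i\ge\beta_t/(2T)$.

For this $i$, the entropy of $\sigma_i$ is at most $\ln(n+1)$, and $-\ln\sigma_{i+1}\ge\beta_{i+1}\operatorname{gap}_{i+1}$. By (8),
$$\mathrm{KL}(\sigma_i\|\sigma_{i+1})\ge4\beta_{i+1}-\ln(n+1)\ge2\beta_t-\ln(n+1).$$
The other divergences are nonnegative. Summing the updates gives
$$\ln o_t\le-\ln(n+1)+2\beta_t-\big(2\beta_t-\ln(n+1)\big)=0 .$$
By (9), $J(\pi_t)\le(M+1)/H\le1/2$ for large $H$.

**Policy iteration.** Step 1 holds unchanged. Fix $1\le t\le T$, and suppose that $y_j^t-y_j^{t-1}\le1/8$ for all $j$. Then $y_{j-1}^t=1$ implies $y_{j-1}^{t-1}>b_j$, and so $y_j^t=1$. Induction gives $y_L^t=1$, contradicting Step 1. Hence $\xi^t-\xi^{t-1}\ge1/(16L)\ge2/n$.

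If $\pi_t$ never stays, its exits are the grid points nearest $\xi^{t-1}$. They are then more than $20$ below the best exit under $Q_t$. At $t=0$, the uniform exit distribution is at least $4$ below the best exit on average, as in Step 3. In both cases (9) shows that staying is not greedy for $Q_t$. By induction, $o_t=0$ for $1\le t\le T$, and the same bound on $J(\pi_t)$ follows. ∎

### B.5 Proof of Proposition 5.3

Fix a policy and a block $B$, and let $\omega$ be the range of $V_\pi$ on $B$. For $s,s'\in B$, put $\nu=P_\pi(\cdot|s)-P_\pi(\cdot|s')$. By convexity, $\|\nu\|_1\le2(1-1/\tau)$, and the part of $\nu$ outside $B$ has $\ell_1$ norm at most $\zeta$.

Move that part onto one state of $B$. This changes $\langle\nu,V_\pi\rangle$ by at most $\zeta H$ and does not increase $\|\nu\|_1$. The resulting signed measure is supported on $B$ and has total mass zero. Hence
$$V_\pi(s)-V_\pi(s')\le1+\zeta H+(1-1/\tau)\,\omega ,$$
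and so $\omega\le\tau(1+\zeta H)$.

Thus $V_\pi$ lies within $\tau(1+\zeta H)/2$ of the span of the $b$ block indicators and the $k$ gateway indicators. ∎
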